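# A Backward Error Analysis of Double-rank Minimization Algorithms with Accurate Line Searches

Claude

*Autonomous unpublished manuscript*

This paper examines Broyden's class of minimization algorithms, which contains the DFP and BFGS methods, when every exact step on a quadratic with positive definite Hessian $A$ is slightly perturbed. Suppose that the initial matrix satisfies $H_1\succeq A^{-1}$ and that the sum $D$ of the relative local errors is below an absolute constant. It is shown that the whole perturbed sequence then lies within $O(D)$, relative to the initial error, of the exact sequence produced by an initial matrix altered by $O(D)$. The constants depend neither on the dimension, nor on the number of steps, nor on any condition number. With $ND$ in place of $D$, where $N$ is the number of steps, the result holds for $H_1\succeq\frac12A^{-1}$, and the number $\frac12$ cannot be reduced. Applications are given to nearly quadratic functions and, for the updates between DFP and BFGS with recursively computed gradients, to rounding errors.

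## 1. Introduction

The behaviour of the double-rank algorithms of Broyden (1967) is completely understood when the function is quadratic and both the line searches and the arithmetic are exact. Broyden (1970) showed that the successive errors are then fixed by the initial error and the initial matrix, whichever member of the class is used. They are the errors of the conjugate gradient method with that matrix as preconditioner (see also Nazareth, 1979). His purpose, however, was to explain observations made with rounding errors and non-quadratic functions, among them the sensitivity to scaling reported by Bard (1968). In those circumstances the orthogonality relations on which his theory rests are false, and he could only speculate on how much of it survives.

For the conjugate gradient recurrence itself, much of it does not. Greenbaum (1989) proved that the rounded recurrence behaves like the exact one on a larger problem, in which each eigenvalue is replaced by a cluster. Paige (2010) gave a related augmented description of the Lanczos process. The bounds obtained from clusters can be far weaker than those of exact arithmetic (Musco, Musco & Sidford, 2017).

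Experiment suggests that the double-rank algorithms are different. Ek & Forsgren (2018) observed BFGS following the exact convergence curve where conjugate gradients did not, and Bourhis et al. (2026) report related gains in robustness. The theory known to us does not explain this. It deals with the stable implementation of the update (Powell, 1987), with convergence under noise (Xie, Byrd & Nocedal, 2020), and with upper bounds on the error for non-quadratic functions (Burmeister, 1973; Rodomanov & Nesterov, 2021; Jin, Jiang & Mokhtari, 2024).

In this paper we identify the perturbed iterates themselves, on the assumption that the total perturbation is small. We show first that, for any initial matrix, $N$ perturbed steps are reproduced by an exact run with $N$ additional variables. The additional eigenvalues all lie near unity, so that no copies of the original eigenvalues appear (Theorem 1). Our main result is that when $H_1\succeq\frac12A^{-1}$ the additional variables can be removed. Apart from a small remainder, all the errors can then be thrown back on the initial matrix (Theorem 2). We prove that neither the restriction on this matrix nor its alteration can be dispensed with (Theorem 3), and we extend the comparison to the iteration matrices (Theorem 4). Finally we verify that mild non-quadratic terms, small line search errors and rounding errors are perturbations of the kind considered (Theorems 5 and 6).

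## 2. Basic Theory

Let $F(x)=\frac12x^TAx-b^Tx$, where $A$ is positive definite of order $n$, and let $x^*$ be its minimizer. Denote by $f_i$ and $e_i=x_i-x^*$ the gradient and the error at $x_i$, and by $p_i=-H_if_i$ the search direction. Following Broyden (1970) we put $B=A^{1/2}$ and

$$z_i=B^{-1}f_i,\qquad K_i=BH_iB,\qquad M_i=K_i^{-1},\tag{2.1}$$

so that $z_i=Be_i$. The letters $K$ and $M$, with the same marks attached, always denote mutually inverse matrices. Norms are Euclidean or spectral, except that $\|x\|_A=\|Bx\|$ and $\|T\|_A=\|BTB^{-1}\|$. *All constants implied by the symbol $O$ are absolute.*

A *state* is a pair $\sigma=(M,z)$ with $M$ symmetric and positive definite. For $z\ne0$ define

$$q=\frac{Kz}{\|Kz\|},\qquad \gamma=q^Tz,\qquad \alpha=\frac1{z^TKz},\qquad S=M-\alpha zz^T.\tag{2.2}$$

Then $\gamma>0$, and $S$ is positive semi-definite with null space spanned by $q$. Conversely, the relations

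$$M=S+\alpha zz^T,\qquad Sq=0,\qquad \|q\|=1,\qquad q^Tz>0\tag{2.3}$$

determine $q$, $\alpha$ and $S$, since they give $Mq=\alpha(q^Tz)z$.

In these variables a BFGS step with exact line search is the map

$$\Phi(M,z)=(S+qq^T,\ z-\gamma q).\tag{2.4}$$

The inverse of the new matrix is $(I-qq^T)K(I-qq^T)+qq^T$. Any other member of the class adds to $S+qq^T$ a term $\theta z'z'^T$, where $z'=z-\gamma q$. The DFP method has $\theta=\alpha$, and the updates between BFGS and DFP have $0\le\theta\le\alpha$.

We therefore call two states $(M,z)$ and $(M+\theta zz^T,z)$ *equivalent*, and denote this by $\sim$. For a non-singular matrix $W$ we write

$$W\cdot(M,z)=(WMW^T,\ Wz).$$

This operation preserves equivalence. By Ostrowski's theorem (1959), if $\|W-I\|\le\varepsilon<1$ it multiplies the $j$th largest eigenvalue of $M$ by a factor between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$.

**LEMMA 1.** *Let $\sigma=(M,z)$ with $z\neq0$.*

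(a) *Equivalent states have the same $q$, $\gamma$ and $S$, and hence the same image under $\Phi$.*

(b) *If $W^Tq=q$ then $W\cdot\sigma$ has the same $q$ and $\gamma$ as $\sigma$.*

(c) *$\Phi(W\cdot\sigma)=W\cdot\Phi(\sigma)$ if $W$ is orthogonal, and also if $Wq=W^Tq=q$.*

(d) *If $d^Tq=0$ then $\Phi((I+dq^T)\cdot\sigma)=(S+qq^T,\ z-\gamma q+\gamma d)$.*

*Proof.* Part (a) and the orthogonal case of (c) follow at once from (2.3). If $W^Tq=q$, then $WMW^T=WSW^T+\alpha(Wz)(Wz)^T$ is a decomposition of the form (2.3) with the same $q$, and $q^TWz=\gamma$. This proves (b), and gives

$$\Phi(W\cdot\sigma)=(WSW^T+qq^T,\ Wz-\gamma q).$$

The remaining assertions follow by substitution. ∎

Part (a) is the mechanism behind Theorem 9 of Broyden (1970) and the theorem of Dixon (1972).

An *exact run* is a sequence $\sigma_{i+1}=\Phi(\sigma_i)$, with the convention that $\Phi$ fixes a state whose vector is null. We use the following facts from Broyden (1970, Sections 3 and 4). If $z_k\neq0$, the vectors $q_1,\dots,q_k$ are an orthonormal basis of the span of $K_1z_1,\dots,K_1^kz_1$, and $z_{k+1}$ is orthogonal to them. Hence $z_{k+1}$ is the shortest vector $r(K_1)z_1$ with $\deg r\le k$ and $r(0)=1$. The number of steps needed to reach zero is the dimension of the span of all the vectors $K_1^jz_1$.

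If $P_k$ is the orthogonal projector on the span of $q_1,\dots,q_k$, the inverse form of (2.4) also gives

$$K_{k+1}-I=(I-P_k)(K_1-I)(I-P_k).\tag{2.5}$$

## 3. The Perturbed Method

**Definition 1.** A *perturbed run* of $N$ steps is a sequence of states $(M_i,z_i)$, $1\le i\le N+1$, with $z_i\ne0$ for $i\le N$, such that

$$(M_{i+1},z_{i+1})\ \sim\ (M_{i+1}^*,z_{i+1})=Y_i\cdot(S_i+q_iq_i^T,\ z_i-\gamma_iq_i+\gamma_id_i).\tag{3.1}$$

Here $q_i,\gamma_i,S_i$ are formed from $(M_i,z_i)$ by (2.2), while the non-singular matrices $Y_i$ and the vectors $d_i$ are arbitrary. The local and total errors are

$$\delta_i=\|Y_i-I\|+\|d_i\|,\qquad D=\sum_{i=1}^N\delta_i,$$

and we put $\varepsilon=\exp(D)-1$.

The equivalence in (3.1) leaves the parameter of the class free. Section 7 shows how $Y_i$ and $d_i$ arise in practice.

We now adjoin one new coordinate for each step. Partition the unit matrix of order $n+N$ as $[J,E]$, where $J$ has $n$ columns and $E=[s_1,\dots,s_N]$. Define

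$$R_i=I-(Jq_i-s_i)(Jq_i-s_i)^T.\tag{3.2}$$

This is the reflection that interchanges $Jq_i$ and $s_i$. Such reflections were used by Björck & Paige (1992), following an observation of Sheffield, to analyse the modified Gram–Schmidt process. Here they serve to move each perturbation off the direction $q_i$, so that it commutes with the step.

**THEOREM 1.** *For every perturbed run there are non-singular matrices $W_1,\dots,W_{N+1}$ of order $n+N$, with $\|W_i-I\|\le\varepsilon$, such that the exact run from*

$$(\hat M_1,\hat z_1)=W_1\cdot(M_1\oplus I,\ Jz_1)\tag{3.3}$$

*satisfies, for $1\le k\le N$,*

$$(\hat M_{k+1},\hat z_{k+1})=R_1\cdots R_kW_{k+1}\cdot(M_{k+1}^*\oplus I,\ Jz_{k+1}),\tag{3.4}$$

$$\hat q_k=R_1\cdots R_{k-1}Jq_k,\qquad\hat\gamma_k=\gamma_k.\tag{3.5}$$

*In particular $(1-\varepsilon)\|z_i\|\le\|\hat z_i\|\le(1+\varepsilon)\|z_i\|$ for $1\le i\le N+1$.*

*Proof.* Put $W_{N+1}=I$, and for $i=N,\dots,1$ define

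$$L_i=I+(R_iJd_i)(Jq_i)^T,\qquad V_i=R_iW_{i+1}(Y_i\oplus I)R_i,\qquad W_i=V_iL_i.$$

Since $R_i$ is orthogonal and $R_i^2=I$,

$$1+\|W_i-I\|\le(1+\|W_{i+1}-I\|)(1+\|Y_i-I\|)(1+\|d_i\|),$$

which gives $\|W_i-I\|\le\varepsilon$.

The matrices $R_i$, $L_i$, $Y_i\oplus I$ and their transposes all fix $s_l$ for $l<i$. By induction so do $W_i$ and $W_i^T$. Thus $W_{i+1}(Y_i\oplus I)$ and its transpose fix $s_i$, and therefore

$$V_iJq_i=V_i^TJq_i=Jq_i.\tag{3.6}$$

Moreover $(Jq_i)^TR_iJd_i=s_i^TJd_i=0$. Hence $L_i$ is non-singular and $L_i^TJq_i=Jq_i$.

Consider the states

$$\sigma_i=(M_i\oplus I,\ Jz_i),\qquad \tau_i=\big((S_i+q_iq_i^T)\oplus I,\ J(z_i-\gamma_iq_i+\gamma_id_i)\big).$$

The vector $Jq_i-s_i$ is an eigenvector of the matrix of $\tau_i$, and it is orthogonal to $J(z_i-\gamma_iq_i)$. The only effect of $R_i$ on $\tau_i$ is thus to replace $Jd_i$ by $R_iJd_i$. Lemma 1(d) now gives $\Phi(L_i\cdot\sigma_i)=R_i\cdot\tau_i$. From (3.6) and Lemma 1(b, c),

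$$\Phi(W_i\cdot\sigma_i)=V_iR_i\cdot\tau_i=R_iW_{i+1}\cdot(M_{i+1}^*\oplus I,\ Jz_{i+1}).$$

The last state is equivalent to $R_iW_{i+1}\cdot\sigma_{i+1}$, so (3.4) follows by induction from Lemma 1(a, c). Finally $W_k^TJq_k=Jq_k$, and Lemma 1(b) gives (3.5). ∎

When $\varepsilon$ is small, the eigenvalues of $\hat K_1$ are those of $K_1$ together with $N$ ones, each with a relative change of $O(\varepsilon)$. An isolated large eigenvalue therefore costs only one step, however large it is.

**Corollary.** *Let $\varepsilon<1$, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K_1$, and for $0\le m<n$ put*

$$\kappa_m=\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2\frac{\max(1,\lambda_{m+1})}{\min(1,\lambda_n)}.$$

*Then, for $m<k\le N$,*

$$\|z_{k+1}\|\le2\,\frac{1+\varepsilon}{1-\varepsilon}\left(\frac{\sqrt{\kappa_m}-1}{\sqrt{\kappa_m}+1}\right)^{k-m}\|z_1\|.$$

*Proof.* All but the $m$ largest eigenvalues of $\hat K_1$ lie in an interval whose end-points have ratio at most $\kappa_m$. As in Axelsson (1976), apply the minimum property of $\hat z_{k+1}$ to a Chebyshev polynomial for that interval, multiplied by the factors $1-\lambda/\hat\lambda_j$ belonging to those $m$ eigenvalues. ∎

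## 4. Preliminary Analysis

The additional variables cannot simply be discarded on the ground that $W_1$ is close to $I$. As Theorem 3 will show, an exact run can respond violently to a small change. We shall instead confine the change to the part of the spectrum near unity, where the polynomials generated by the run can be controlled.

Fix $\rho$ with $0<\rho\le\frac14$. For a polynomial $r$, let $|r|_\rho$ be its maximum modulus on the complex disc $|\lambda-1|\le\rho$. For an exact run with $z_k\ne0$, define $\pi_1=1$ and

$$\chi_j(\lambda)=\gamma_j\lambda\sum_{l=1}^j\alpha_l\pi_l(\lambda),\qquad\pi_{j+1}=\pi_j-\gamma_j\chi_j,\qquad1\le j\le k.\tag{4.1}$$

Both $\chi_j$ and $\pi_{j+1}$ have degree exactly $j$, with $\chi_j(0)=0$ and $\pi_{j+1}(0)=1$.

**LEMMA 2.** *For such a run $q_j=\chi_j(K_1)z_1$ and $z_{j+1}=\pi_{j+1}(K_1)z_1$. Moreover:*

(a) *$\pi_{j+1}(\lambda)=\det(I-\lambda Q^TM_1Q)$, where $Q=[q_1,\dots,q_j]$.*

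(b) *If $|\pi_j|_\rho\le G$ for $j\le k$, then every real polynomial $r$ with $\deg r\le k$ and $r(0)=0$ satisfies*

$$|r|_\rho\le2G\|M_1\|\,\frac{\|r(K_1)z_1\|}{\|z_k\|}.\tag{4.2}$$

*Proof.* Summing the updates (2.4) gives

$$M_1=\sum_{l\le j}\alpha_lz_lz_l^T-\sum_{l<j}q_lq_l^T+S_j.\tag{4.3}$$

For $l\le j$, orthogonality gives $z_l^Tq_j=\gamma_j$ and $z_l^Tz_j=\|z_j\|^2$. Hence $M_1q_j=\gamma_j\sum_{l\le j}\alpha_lz_l$, and the first assertion follows by induction.

Part (a) is the familiar description by Ritz values. Let $a$ be an eigenvector of $Q^TM_1Q$ with eigenvalue $1/\theta$, and write $Qa=K_1h(K_1)z_1$ with $\deg h<j$. The vector $(K_1-\theta I)h(K_1)z_1=(I-\theta M_1)Qa$ is orthogonal to $q_1,\dots,q_j$. Expanding in the basis $\pi_{j+1},\chi_1,\dots,\chi_j$ shows that $(\lambda-\theta)h(\lambda)$ is a multiple of $\pi_{j+1}$. Thus $\theta$ is a zero of $\pi_{j+1}$, and it determines $a$ up to scale. The $j$ eigenvalues are therefore distinct and account for all the zeros.

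For (b), equation (4.3) gives $z_j^TM_1z_j\ge\|z_j\|^4\sum_{l\le j}\alpha_l$. Hence, from (4.1),

$$|\chi_j|_\rho\le\tfrac54G\|M_1\|\,\gamma_j/\|z_j\|^2.$$

Since $\gamma_j^2=\|z_j\|^2-\|z_{j+1}\|^2$,

$$\sum_{j\le k}\frac{\gamma_j^2}{\|z_j\|^4}\le\sum_{j<k}\left(\frac1{\|z_{j+1}\|^2}-\frac1{\|z_j\|^2}\right)+\frac1{\|z_k\|^2}\le\frac2{\|z_k\|^2}.$$

Write $r=\sum a_j\chi_j$. Then $\|r(K_1)z_1\|^2=\sum a_j^2$, and Cauchy's inequality gives (4.2). ∎

The next lemma detaches the additional variables.

**LEMMA 3.** *Let $\|z_1\|=1$ and $(\hat M,\hat z)=W\cdot(M_1\oplus I,Jz_1)$, where $\|W-I\|\le\varepsilon$. Suppose that $\eta=\varepsilon/\rho$ is below a suitable absolute constant. Then there are a state $(\bar M,\bar z)$, an orthogonal matrix $U=I+O(\eta)$, a matrix $X=I+O(\eta)$ of order $n$ and a scalar $a=1+O(\eta)$ such that*

$$U\cdot(\bar M,\bar z)=(XM_1X^T\oplus I,\ aJz_1),\tag{4.4}$$

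*and such that, for every polynomial $r$,*

$$\|r(\hat K)\hat z-r(\bar K)\bar z\|=O(\eta)\,|r|_\rho.\tag{4.5}$$

*Proof.* Let $\mathcal I$ be the span of the eigenvectors of $\hat M$ whose eigenvalues are within $\rho/4$ of unity, and let $\Theta$ be the orthogonal projector on $\mathcal I$. The matrix $V=W^{-T}E$ satisfies

$$V=E+O(\varepsilon),\qquad(\hat M-I)V=(W-W^{-T})E=O(\varepsilon).$$

It follows that $(I-\Theta)V=O(\eta)$, and so $\Theta V=E+O(\eta)$. The range of $\Theta V$ is thus an $N$-dimensional subspace of $\mathcal I$. Its orthogonal projector $\Omega$ satisfies

$$\Omega=EE^T+O(\eta),\qquad(\hat M-I)\Omega=O(\varepsilon),\qquad\Omega\hat z=O(\eta).\tag{4.6}$$

Define

$$\bar M=(I-\Omega)\hat M(I-\Omega)+\Omega,\qquad\bar z=(I-\Omega)\hat z.$$

Then $\bar M$ is positive definite and $\bar M-I=(I-\Omega)(\hat M-I)(I-\Omega)$. Both $\bar M$ and $\hat M$ leave $\mathcal I$ invariant, and they coincide on its orthogonal complement. On $\mathcal I$ they differ by $O(\varepsilon)$, and both are within $\rho/4$ of the identity.

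Hence $r(\hat K)-r(\bar K)$ vanishes on $\mathcal I^\perp$. On $\mathcal I$ the matrices $\hat K$ and $\bar K$ differ by $O(\varepsilon)$ and have spectra within $\rho/2$ of unity. There Cauchy's formula gives

$$r(\hat K)-r(\bar K)=\frac1{2\pi\mathrm i}\oint_{|\lambda-1|=\rho}r(\lambda)(\lambda I-\hat K)^{-1}(\hat K-\bar K)(\lambda I-\bar K)^{-1}\,d\lambda=O(\eta)|r|_\rho.$$

Also $r(\bar K)(\hat z-\bar z)=r(1)\Omega\hat z$. With (4.6), this proves (4.5).

By (4.6) there is an orthogonal matrix $I+O(\eta)$ that carries the range of $\Omega$ onto that of $E$, for instance the direct rotation of Davis & Kahan (1970). It takes $\bar z$ to a vector $Jz_1+O(\eta)$ in the range of $J$. Following it by a plane rotation within that range, we obtain $U$ and $a$ with

$$U\cdot(\bar M,\bar z)=(\tilde M\oplus I,\ aJz_1)$$

for some positive definite $\tilde M$.

It remains to relate $\tilde M$ to $M_1$. The matrix $\bar M^{1/2}\hat M^{-1/2}$ is the identity on $\mathcal I^\perp$ and is $I+O(\varepsilon)$ on $\mathcal I$. Therefore

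$$\tilde M\oplus I=Z(M_1\oplus I)Z^T,\qquad Z=U\bar M^{1/2}\hat M^{-1/2}W=I+O(\eta).\tag{4.7}$$

We cancel the identity blocks as in Witt's theorem on quadratic forms. Partition $Z$ conformably and put

$$X=Z_{11}-Z_{12}(I+Z_{22})^{-1}Z_{21}=I+O(\eta).$$

For any $y\in\mathbb R^n$ let $w=-(I+Z_{22}^T)^{-1}Z_{12}^Ty$. Then $Z^T$ maps $(y,w)$ to $(X^Ty,-w)$, and (4.7) gives

$$y^T\tilde My+\|w\|^2=y^TXM_1X^Ty+\|w\|^2.$$

Thus $\tilde M=XM_1X^T$, completing the proof. ∎

## 5. Analysis of the Vector Errors

Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M_1$, which are those of $(H_1A)^{-1}$. Define

$$\mu=\max(1,\mu_1),\qquad\Gamma=\prod_{j=1}^n\max(1,\mu_j-1),\qquad
\nu=\begin{cases}\min\{N,(2-\mu)^{-1}\},&\mu<2,\\ N,&\mu\ge2.\end{cases}\tag{5.1}$$

If $H_1\succeq A^{-1}$ then $\mu=\Gamma=\nu=1$. If $H_1\succeq\frac12A^{-1}$ then $\mu\le2$, $\Gamma=1$ and $\nu\le N$.

**THEOREM 2.** *There are absolute constants $c_0,C>0$ with the following property. For every perturbed run with $\nu D\le c_0$ there is a non-singular matrix $X$ of order $n$, with*

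$$\|X-I\|\le C\nu D,\tag{5.2}$$

*such that the exact run $(\tilde M_i,\tilde z_i)$ from $(XM_1X^T,z_1)$ satisfies*

$$\|z_i-\tilde z_i\|\le C\nu\mu\Gamma D\,\|z_1\|,\qquad1\le i\le N+1.\tag{5.3}$$

*Proof.* We may assume that $\|z_1\|=1$. Take $\rho=1/(4\nu)$, so that $\eta=\varepsilon/\rho=O(\nu D)$ is small. Apply Lemma 3 to the state $(\hat M,\hat z)=(\hat M_1,\hat z_1)$ of Theorem 1. This gives $X$ satisfying (5.2).

Let $\bar z_i$ be the vectors of the exact run from $(\bar M,\bar z)$. By (4.4), $U\bar z_i=aJ\tilde z_i$, so that

$$\bar z_i=J\tilde z_i+O(\eta).\tag{5.4}$$

Equation (4.4) also shows that

$$\|E^Tv\|=O(\eta)\|v\|\quad\text{for every vector of the form }v=r(\bar K)\bar z.\tag{5.5}$$

*The polynomials.* Let $\pi_j$ be the polynomials of the run $(\hat M_i,\hat z_i)$. By Lemma 2(a) and interlacing, each is a product of at most $N$ factors $1-\lambda t_l$ with

$$0<t_l\le(1+\varepsilon)^2m_l,$$

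where $m_l\ge1$ is the $l$th largest eigenvalue of $M_1\oplus I$. For small $\eta$ we have $(1+\varepsilon)^2(1+\rho)\le1+2\rho$. Hence, on the disc $|\lambda-1|\le\rho$,

$$|1-\lambda t_l|\le|1-t_l|+\rho t_l\le\max\{1,\ m_l(1+2\rho)-1\}.$$

If $\nu=(2-\mu)^{-1}$, then $m_l(1+2\rho)\le\mu(4-\mu)/2\le2$ and the bound is unity. If $\nu=N$, the bound is at most $(1+1/N)\max(1,m_l-1)$. In either case $|\pi_j|_\rho\le3\Gamma$ for all $j\le N+1$.

Since $\|\hat M\|=O(\mu)$, it follows from (4.2) and (4.5) that there is a number $\xi$, with $\eta\le\xi=O(\eta\mu\Gamma)$, for which the following holds. If $1\le k\le N$ and $\psi=\xi/\|\hat z_k\|$, then

$$\|\hat z_{k+1}-\pi_{k+1}(\bar K)\bar z\|\le\xi,\tag{5.6}$$

$$\|r(\hat K)\hat z-r(\bar K)\bar z\|\le\psi\|r(\hat K)\hat z\|\qquad\text{whenever }\deg r\le k,\ r(0)=0.\tag{5.7}$$

In view of (5.4), it suffices to prove that $Jz_{k+1}-\bar z_{k+1}=O(\xi)$.

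If $\psi>\frac14$ then $\|\hat z_{k+1}\|\le\|\hat z_k\|<4\xi$, so $z_{k+1}=O(\xi)$ by Theorem 1. The minimum property of $\bar z_{k+1}$ and (5.6) give $\|\bar z_{k+1}\|\le5\xi$, and the result follows. We suppose from now on that $\psi\le\frac14$.

*Comparison of the two exact runs.* Write $\bar z_{k+1}=\bar\pi(\bar K)\bar z$, where $\deg\bar\pi\le k$ and $\bar\pi(0)=1$. Put

$$r=\pi_{k+1}-\bar\pi,\qquad\bar v=r(\bar K)\bar z,\qquad\hat v=r(\hat K)\hat z.$$

The two minimum properties give $\bar v^T\bar z_{k+1}=0$ and $\hat v^T\hat z_{k+1}=0$. By (5.7), $\|\hat v\|\le\frac43\|\bar v\|$. Hence

$$\begin{aligned}\|\bar v\|^2&=\bar v^T\pi_{k+1}(\bar K)\bar z\\&=\bar v^T\big(\pi_{k+1}(\bar K)\bar z-\hat z_{k+1}\big)+(\bar v-\hat v)^T\hat z_{k+1}\\&\le\xi\|\bar v\|+\psi\|\hat v\|\,\|\hat z_k\|\ \le\ \tfrac73\xi\|\bar v\|.\end{aligned}$$

Together with (5.6), this gives

$$\|\hat z_{k+1}-\bar z_{k+1}\|\le4\xi.\tag{5.8}$$

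*Removal of the reflections.* Let $Q=[q_1,\dots,q_k,0,\dots,0]$ and $\hat Q=[\hat q_1,\dots,\hat q_k,0,\dots,0]$, each with $N$ columns. For $l\le k$ the matrix $J^T+QE^T$ annihilates $Jq_l-s_l$, and so is unchanged on post-multiplication by $R_l$. Consequently, if $y'=R_1\cdots R_jJy$ with $j\le k$, then

$$y=J^Ty'+QE^Ty',\qquad Jy-y'=(JQ-E)E^Ty'.\tag{5.9}$$

Every vector in the range of $\hat Q$ has the form $r(\hat K)\hat z$ with $r$ as in (5.7). Thus (5.5) and (5.7) give

$$\|E^T\hat Q\|\le\psi+O(\eta)\le\tfrac12.\tag{5.10}$$

By (3.5) and (5.9), $Q=J^T\hat Q+QE^T\hat Q$. It follows that $\|Q\|\le2$.

Now take $y=z_{k+1}$ and $j=k$ in (5.9). By (3.4) and (5.8),

$$y'=\hat z_{k+1}+O(\varepsilon)=\bar z_{k+1}+O(\xi).$$

Hence $E^Ty'=O(\xi)$ by (5.5), and (5.9) gives $Jz_{k+1}=y'+O(\xi)=\bar z_{k+1}+O(\xi)$. This proves the theorem. ∎

In the original variables, the comparison run minimizes the same function from the same starting point, with the initial matrix

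$$\tilde H_1=TH_1T^T,\qquad T=B^{-1}X^{-T}B,\qquad\|T-I\|_A=O(\nu D).\tag{5.11}$$

A single matrix serves for all the iterates. Each eigenvalue of $H_1A$, whatever its size, undergoes a relative change of only $O(\nu D)$. Any result on the exact conjugate gradient iterates may therefore be applied, with the remainder (5.3), to the perturbed ones.

We show next that the factor $\Gamma$ and the alteration of the initial matrix are both necessary.

**THEOREM 3.** (a) *Let $n\ge2$ and $\mu_1>\dots>\mu_n>2$, and let $z_1$ be orthogonal to no eigenvector of $M_1$. For all sufficiently small $D>0$ there is a perturbed run of $n$ steps from $(M_1,z_1)$, with total error $D$, such that every exact run in $n$ variables satisfies*

$$\|z_{n+1}-\tilde z_{n+1}\|\ge\mu^{-2}\Gamma D\,\|z_1\|.$$

(b) *For every $n\ge3$ there is a perturbed run with $I\preceq K_1\preceq5n^2I$ and $D=2^{2-n}$ for which $\|z_n\|\ge\|z_1\|/(3\sqrt n)$, although the exact run from the same state has a null $n$th vector.*

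*Proof.* (a) Take $d_1=Dq_1$ and make no other error. Every exact run has $\tilde z_{n+1}=0$, so we have only to bound $z_{n+1}$ from below. Since $K_2q_1=q_1$,

$$q_1^Tz_{n+1}=D\gamma_1\pi^{(D)}(1),$$

where $\pi^{(D)}$ is the polynomial generated by $n-1$ exact steps from $(M_2,z_2)$.

When $D=0$ the run takes exactly $n$ steps, so by (4.1) this polynomial is continuous at $D=0$. By Lemma 2(a), $\pi^{(0)}(\lambda)=\prod_{j<n}(1-\lambda t_j)$, where $t_1\ge\dots\ge t_{n-1}$ are the non-zero eigenvalues of $S_1$. Interlacing gives $t_j\ge\mu_{j+1}$, so that $|\pi^{(0)}(1)|>\Gamma/\mu$. Finally $\gamma_1\ge(\mu_n/\mu_1)\|z_1\|>2\|z_1\|/\mu$, and the assertion follows.

(b) Let $w_j$ have ones in positions $j,\dots,n-1$ and zeros elsewhere, and let $v$ be the last coordinate vector. Put $\lambda_0=5n^2$ and

$$M_1=n^{-2}\sum_{j=1}^{n-1}w_jw_j^T+\lambda_0^{-1}vv^T,\qquad z_1=w_1.$$

The trace of $M_1$ is less than unity. The triangular matrix of ones has a bidiagonal inverse of norm at most 2. These two facts give the bounds on $K_1$. By (2.3) the exact run has vectors $w_1,\dots,w_{n-1},0$, with every $\gamma_j=1$ and every $\alpha_j=n^{-2}$.

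Now take $d_1=Dv$ and make no other error. With $k=n-2$ we have

$$z_n=r(K_2)w_2+Dr(\lambda_0)v$$

for some $r$ with $\deg r\le k$ and $r(0)=1$, and the two terms are orthogonal. Let $\pi_j,\chi_j$ belong to the exact run from $(M_2,w_2)$, and write $r=\pi_{k+1}+\sum a_j\chi_j$. Then $\|r(K_2)w_2\|=\|a\|$.

By (4.1) the numbers $t_j=\pi_j(\lambda_0)$ satisfy $t_1=1$, $t_2=-4$ and $t_{j+1}=-3t_j-t_{j-1}$. Hence $|t_{j+1}|\ge2|t_j|$, which gives

$$D|t_{k+1}|\ge1,\qquad\sum_{j\le k}\chi_j(\lambda_0)^2=\sum_{j\le k}(t_j-t_{j+1})^2\le3t_{k+1}^2.$$

If $\|a\|\le\frac13$ it follows that $D|r(\lambda_0)|\ge1-\sqrt3/3>\frac13$. In either case, therefore, $\|z_n\|\ge\frac13$, while $\|z_1\|<\sqrt n$. ∎

If the eigenvalues of $H_1A$ are confined to a fixed closed interval in $(0,\frac12)$, the lower bound in (a) grows exponentially with $n$. The number $\frac12$ is thus the exact threshold.

## 6. Analysis of the Iteration Matrices

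Theorem 2 does not assert that the perturbed directions remain conjugate. We now show that conjugacy, and the accuracy of the iteration matrix, can be lost only in proportion as the error is reduced. A relation of the same kind is known for the loss of orthogonality in GMRES with modified Gram–Schmidt (Paige, Rozložník & Strakoš, 2006).

The matrix $K_{k+1}^*$ below is defined by (3.1). It is the iteration matrix without its arbitrary rank-one term, and in the applications of Section 7 it equals $K_{k+1}$ for the BFGS update.

**THEOREM 4.** *Under the hypotheses of Theorem 2, and for the same comparison run, put $\Lambda=\max(1,\|K_1\|)$ and $\psi_k=\nu\mu\Gamma D\|z_1\|/\|z_k\|$. Then, for $1\le k\le N$,*

$$|q_j^Tq_k|=O(\psi_k)\quad(j<k),\qquad\|K_{k+1}^*-\tilde K_{k+1}\|=O(\Lambda\psi_k).$$

*Proof.* We keep the notation of the proof of Theorem 2, in which $\eta=O(\psi)$ and $\psi=O(\psi_k)$. By (2.5) and (3.4) both matrices are $O(\Lambda)$, so we may assume that $\psi\le\frac14$. Equations (3.5), (5.9) and (5.10) then give

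$$JQ=\hat Q+O(\psi),\tag{6.1}$$

which proves the first assertion.

By (5.7), the vectors $r(\bar K)\bar z$ with $\deg r\le k$ and $r(0)=0$ form a space of dimension $k$, whose projector is within $\psi$ of $\hat P_k$. Hence (4.4) gives

$$J\tilde P_kJ^T=\hat P_k+O(\psi).\tag{6.2}$$

Also $\hat K_1-I=J(\tilde K_1-I)J^T+O(\Lambda\eta)$. Applying (2.5) to both runs, we obtain

$$\hat K_{k+1}-I=J(\tilde K_{k+1}-I)J^T+O(\Lambda\psi).$$

Put $R=R_1\cdots R_k$. By (3.4), $K_{k+1}^*\oplus I=R^T\hat K_{k+1}R+O(\Lambda\varepsilon)$. Therefore

$$K_{k+1}^*-I=(J^TRJ)^T(\tilde K_{k+1}-I)(J^TRJ)+O(\Lambda\psi).$$

Now $J^TRJ=I-QE^TRJ$ by (5.9), while (2.5), (6.1) and (6.2) give $(\tilde K_{k+1}-I)Q=O(\Lambda\psi)$. The second assertion follows. ∎

## 7. The Sources of Error

We consider first a twice continuously differentiable function $F$ that need not be quadratic. Let $A$ be any positive definite matrix, and define $z_i$ and $M_i$ by (2.1), where $f_i$ is now the gradient of $F$.

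**THEOREM 5.** *Suppose that, on the segment from $x_i$ to $x_{i+1}$,*

$$\|B^{-1}\nabla^2F(x)B^{-1}-I\|\le\omega_i\le\tfrac14,$$

*and that the line search gives $|p_i^Tf_{i+1}|\le\zeta_i|p_i^Tf_i|$ with $\zeta_i\le\frac14$. Then the BFGS method generates a perturbed run with $\delta_i=O(\omega_i+\zeta_i)$. If every $\zeta_i=0$, the same holds for any member of the class whose matrices remain positive definite.*

*Proof.* Omit the subscript $i$, and let $G$ be the mean of $B^{-1}\nabla^2F\,B^{-1}$ over the segment. If $B(x_{i+1}-x_i)=-tq$ then $z_{i+1}=z-tGq$. The line search condition becomes $|\gamma-tq^TGq|\le\zeta\gamma$, so that $t/\gamma=1+O(\omega+\zeta)$.

The BFGS update gives

$$M_{i+1}=S+ww^T,\qquad w=Gq/(q^TGq)^{1/2}.$$

Put $Y=I+(w-q)q^T$. Then $\|Y-I\|$ is $O(\omega)$ and is less than $\frac12$. Also $YSY^T=S$, $Yq=w$, and $Y$ fixes $z-\gamma q$. Hence (3.1) holds with

$$d=Y^{-1}\big(q-(t/\gamma)Gq\big)=O(\omega+\zeta).$$

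When the search is exact, the other updates differ from this one by a multiple of $z_{i+1}z_{i+1}^T$, whether or not $F$ is quadratic (Dixon, 1972; Ek & Forsgren, 2018). They therefore give equivalent states. ∎

**Corollary.** *Let $F$ be convex with minimizer $x^*$, let $A=\nabla^2F(x^*)$ be positive definite, and suppose that*

$$\|B^{-1}\nabla^2F(x)B^{-1}-I\|\le\ell\|x-x^*\|_A\quad\text{for all }x.$$

*Let $N$ steps be taken with exact line searches and positive definite matrices, starting from $H_1\succeq A^{-1}$. If $\tau=N\ell\|e_1\|_A$ is below a suitable absolute constant, there is a matrix $T$ with $\|T-I\|_A=O(\tau)$ such that*

$$\|x_i-\tilde x_i\|_A=O(N\ell\|e_1\|_A^2),\qquad1\le i\le N+1.$$

*Here the $\tilde x_i$ are the exact iterates for the quadratic $\frac12\|x-x^*\|_A^2$, started from $x_1$ and $TH_1T^T$.*

*Proof.* Taylor's theorem shows that $F(x)>F(x_1)$ when $\|x-x^*\|_A=2\|e_1\|_A$. By convexity and descent, all the iterates lie inside this ellipsoid. Theorem 5 then gives $D=O(\tau)$, and moreover $z_i=Be_i+O(\ell\|e_1\|_A^2)$. Apply Theorem 2. A rotation of the comparison run and a scaling of its vectors, both within $O(\tau)$ of the identity, make its first vector equal to $Be_1$. ∎

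We turn now to rounding errors, with $F$ quadratic and the origin placed at the starting point, so that $x_1=0$ and $f_1=-b$. Each step is computed from

$$\begin{gathered}p=-H_if_i,\qquad v=Ap,\qquad t=-\frac{p^Tf_i}{p^Tv},\qquad x_{i+1}=x_i+tp,\qquad f_{i+1}=f_i+tv,\\
h=H_iv,\qquad w=\frac p{p^Tv}-\frac h{v^Th},\qquad H_{i+1}=H_i+\frac{pp^T}{p^Tv}-\frac{hh^T}{v^Th}+\phi_i(v^Th)ww^T,\end{gathered}\tag{7.1}$$

where $0\le\phi_i\le1$. The values 0 and 1 give the DFP and BFGS methods. Only one triangle of $H_i$ is stored, and the computation stops if $f_i=0$. We assume the standard model of floating-point arithmetic with unit roundoff $u$, without overflow or underflow (Higham, 2002). Put

$$L=\max\{2,\ \|A\|\|A^{-1}\|,\ \|K_1\|,\ \|M_1\|\}.$$

**THEOREM 6.** *There is an absolute constant $c$ such that, if $Nn^2L^cu\le1$, the matrices computed in $N$ steps of (7.1) are positive definite. The states formed from the computed $H_i$ and $f_i$ by (2.1) are a perturbed run, with*

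$$\delta_i\le n^2L^cu,\qquad\|Be_i-z_i\|\le Nn^2L^cu\,\|z_1\|.$$

*Proof.* Let $\vartheta$ denote a bound of the form $n^2L^{O(1)}u$, whose exponent may increase from line to line but does not depend on $i$. We take $c$ sufficiently larger than all these exponents. Assume inductively that the spectrum of $K_i$ lies in $[1/(2L),2L]$.

The error model is invariant under scaling, so we may take $\|A\|=1$ and, in examining one step, $\|f_i\|=1$. The spectra of $A$ and $H_i$ then lie in $[L^{-3},L^3]$. Thus, apart from the $x$'s, all the exact quantities in (7.1) have norm at most $L^{O(1)}$, and the divisors $p^TAp$ and $v^TH_iv$ are at least $L^{-O(1)}$.

The step consists of a fixed number of scalar, vector and matrix operations. Each commits an error of $O(n^2u)$ relative to the norms of its operands, and each magnifies earlier errors by at most $L^{O(1)}$. Hence, if $(M',z')$ is the result of performing the step exactly from $(M_i,z_i)$,

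$$\|K_{i+1}-K'\|\le\vartheta,\qquad\|z_{i+1}-z'\|\le\vartheta\|z_i\|.\tag{7.2}$$

The matrix $K'$ fixes $q_i$. On the orthogonal complement of $q_i$ it is a convex combination of the compression of $K_i$ and the inverse of the compression of $M_i$. Its spectrum therefore lies in the smallest interval containing unity and the spectrum of $K_i$, as observed by Fletcher (1970). By (7.2) each end of this interval moves outwards by at most $\vartheta$ in a step. This maintains the inductive assumption for $N$ steps.

Now $M'=M''+\theta z'z'^T$, where $M''=S_i+q_iq_i^T$ and $0\le\theta\le\alpha_i\le2L/\|z_i\|^2$. It follows from (7.2) that

$$M_{i+1}-\theta z_{i+1}z_{i+1}^T=M''+\Delta,\qquad\|\Delta\|\le\vartheta.$$

Define $Y_i=(I+\Delta K'')^{1/2}$ by the binomial series. Since $M''Y_i^T=Y_iM''$, we have $Y_iM''Y_i^T=M''+\Delta$. Thus (3.1) holds with $d_i=(Y_i^{-1}z_{i+1}-z')/\gamma_i$. As $\gamma_i\ge\|z_i\|/(4L^2)$, this gives $\delta_i\le\vartheta$.

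Finally let $g_i=Ax_i-b-f_i$, so that $g_1=0$ and $Be_i-z_i=B^{-1}g_i$. An exact step leaves $g_i$ unchanged, and so

$$\|g_{i+1}-g_i\|\le\vartheta(\|x_i\|+\|f_i\|).$$

By (7.2), $\|z_i\|\le2\|z_1\|$. As long as $\|g_i\|\le\|b\|$, both $\|f_i\|$ and $\|x_i\|$ are therefore at most $L^{O(1)}\|b\|$. Induction gives $\|g_i\|\le N\vartheta\|b\|$, completing the proof. ∎

**Corollary.** *For a suitable absolute constant $c$, let $\tau=Nn^2L^cu\le1$ and $H_1\succeq A^{-1}$. Then there is a matrix $T$ with $\|T-I\|_A\le\tau$ such that the computed points $x_i$, and the exact points $\tilde x_i$ obtained with the initial matrix $TH_1T^T$, satisfy*

$$\|x_i-\tilde x_i\|_A\le\tau\|e_1\|_A,\qquad1\le i\le N+1.$$

*Proof.* Combine Theorems 2 and 6 with (5.11), and increase $c$ to absorb the constants. ∎

## 8. Conclusions

The exact theory of the double-rank algorithms describes their perturbed behaviour more faithfully than its reliance on orthogonality would suggest. If the local errors are small and the initial matrix is large enough, the perturbed run stays close throughout to one exact run on the same problem. This happens without reorthogonalization, and although the exact run from the unaltered initial matrix may be quite different. Theorem 1 gives the reason. Whatever leaks back into a direction already searched meets an eigenvalue near unity, placed there by the update, and the subsequent steps do not amplify such a component if the spectrum of $H_1A$ lies above $\frac12$.

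The scale of $H_1$, which has no effect on the exact iterates, thus governs their stability. If $a$ is a known lower bound for the eigenvalues of $A$, such as a regularization parameter, the choice $H_1=I/a$ meets the condition. It should not be made needlessly large, since the bound on the local rounding errors grows with $\|K_1\|$. The parameter of the class does not enter the bounds on the accumulation of errors. In this analysis the DFP and BFGS methods can differ only in the errors committed within a step.

Three limitations should be noted. The remainder (5.3) is measured against the initial error, so convergence below that level must be studied through Theorem 1 or by applying Theorem 2 from a later iterate. Theorem 6 concerns recursively computed gradients, and we have not tried to minimize its exponent. It shows that a word length logarithmic in $N$, $n$, $L$ and the reciprocal of the required accuracy suffices, but it is not a realistic estimate for a particular machine. Lastly, the line search tolerances must have a small sum. Whether a comparable theorem holds for loose line searches remains open.
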